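# WHEN POOLING STOPS LEARNING: HIERARCHICAL THOMPSON SAMPLING IN ADAPTIVE TARGETED EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive targeted experiments combine Thompson sampling with a hierarchical prior that pools information across strata. I study this design under the default prior of Caria et al. (2024), with binary, immediately observed outcomes and fixed numbers of treatments and of strata (at least three). Thompson sampling learns the best treatments at every interior parameter value if and only if there are at most five strata. With six or more, it can withhold the best treatment from a stratum forever. For six or more strata and success rates bounded away from zero and one, I also determine the worst-case regret when a share $\gamma$ of the $T$ participants is randomized uniformly, a question those authors left open. Up to constants, it is $\gamma T+\min\{T,\sqrt{T\log(e/\gamma)/\gamma}\}$. The best $\gamma$ therefore gives order $T^{2/3}(\log T)^{1/3}$. Handing a fixed share of participants to a suitable bandit rule that does not pool restores the optimal order $\sqrt T$. (JEL: C11, C44, C93)

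## 1. Introduction

Experimenters who care about their participants increasingly let assignment probabilities respond to early outcomes. When the best treatment may differ across groups, a natural design has two parts. A hierarchical Bayesian model decides how much the groups should learn from each other. Thompson (1933) sampling then assigns each treatment with the posterior probability that it is best.

Caria et al. (2024) took this design to the field, with 16 strata of jobseekers in Jordan. Their Tempered Thompson Algorithm also randomizes a share $\gamma$ of participants uniformly. They interpret $\gamma$ as a sacrifice of welfare for the sake of precision, with $\gamma=0$ best for participants. That interpretation draws on optimality results for Thompson sampling with *independent* priors. Their own theorem fixes $\gamma>0$ and the true parameter, and they leave the worst case open. This paper shows that pooling changes the welfare properties of the design fundamentally.

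My first contribution is to show that Thompson sampling with their prior can stop learning. The likelihood is correct, the prior has full support, the posterior is exact, and the parameter is fixed. Yet if five strata share a success rate for some treatment, the algorithm can become so sure that all strata share it that it never again tries the treatment elsewhere. Four such strata are never enough. At some parameter values, the probability that a stratum is locked out of its best treatment tends to one as the stratum becomes rare.

My second contribution is to determine worst-case regret, up to constant factors, for every $\gamma$ and every sample size $T$. This result needs six or more strata and success rates bounded away from zero and one. The order of worst-case regret *falls* with $\gamma$ until $\gamma$ is about $(\log T/T)^{1/3}$. Even at the best $\gamma$ it exceeds that of a conventional trial followed by roll-out of the winners. I also find the best order attainable by any other use of the share $\gamma$, and a rule that attains it.

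**The Mechanism.** Suppose that a treatment is used heavily in $j$ strata that have the same success rate. After $t$ participants, the likelihood of a between-stratum standard deviation $\sigma$ is roughly $(\sigma^2+1/t)^{-(j-1)/2}$. Under a hyper-prior that is flat in $\sigma$, the posterior probability of appreciable heterogeneity is then of order $t^{-(j-2)/2}$. This is also the rate at which the algorithm tries the treatment in a stratum where only heterogeneity could make it best. These probabilities have a finite sum exactly when $j\ge5$.

**Related Literature.** Frequentist optimality of Thompson sampling with independent conjugate priors is due to Kaufmann, Korda, and Munos (2012) and Agrawal and Goyal (2017). Guarantees for hierarchical Thompson sampling, such as those of Hong et al. (2022), average regret over the prior, as do the general bounds of Russo and Van Roy (2016). Such averages cannot detect the failure studied here. Leike et al. (2016) prove asymptotic optimality in countable models, where the truth has positive prior mass.

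The closest negative result is that of Honda and Takemura (2014). They show that some non-informative priors give polynomial expected regret for Gaussian arms with unknown variances. Liu and Li (2016) quantify the cost of a small prior weight on the true model. Hamidi and Bayati (2020) obtain linear regret for misspecified linear Thompson sampling over horizons exponential in the dimension. Here the dimension is fixed and the failure is permanent. It resembles incomplete learning in Rothschild (1974), but does not come from discounting.

The proofs borrow three devices: the odds inequality of Agrawal and Goyal (2017), a change of measure in the spirit of Lai and Robbins (1985), and the confidence widths of Audibert and Bubeck (2009), which Bubeck and Liu (2013) applied to Thompson sampling.

**Roadmap.** Section 2 sets out the model. Section 3 gives large sample properties without tempering. Section 4 assesses worst-case performance. Section 5 concludes. The Appendix contains the proofs.

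## 2. Model and Treatment Assignment

**ASSUMPTION 1 (Setup).** There are $k\ge2$ treatments and $S\ge3$ strata. One participant arrives in each period $t$. Her stratum $X_t$ is drawn independently, with $P(X_t=x)=p^x>0$. She receives a treatment $D_t$, and her outcome $Y_t\sim Ber(\theta^{D_tX_t})$ is observed before the next period. The parameter $\theta\in(0,1)^{kS}$ is fixed.

I call a pair $(d,x)$ a *cell*. Expected total regret is

$$R_T(\theta)=E\sum_{t\le T}\Big(\max_d\theta^{dX_t}-\theta^{D_tX_t}\Big).$$

### 2.1. Hierarchical Bayesian Model

The prior is independent across treatments. For one treatment, let $\vartheta=(\vartheta_1,\dots,\vartheta_S)$ denote the vector of success rates. Write its prior density, which may be improper, as

$$w(\vartheta)\Big/\prod_x\vartheta_x(1-\vartheta_x).$$

Thus $w$ is the density of the log-odds. Let $\rho(\vartheta)=(\sum_x(\vartheta_x-\bar\vartheta)^2)^{1/2}$ be the distance from $\vartheta$ to the line on which all strata are equal.

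**ASSUMPTION 2 (Hierarchical prior).** For some $b\in(0,S-1)$ and $q=S-1-b$, we have $w\le C\rho^{-q}$ on $(0,1)^S$, and $w\ge c_K\rho^{-q}$ with $c_K>0$ on each compact $K\subset(0,1)^S$.

Such power laws are familiar from shrinkage estimation (Stein 1981). They arise when the hyper-prior density of the dispersion $\sigma$ behaves like $\sigma^{b-1}$ near zero.

**PROPOSITION 1.** *For $b\in(0,S-1)$, Assumption 2 holds in each of the following models.*

1. Beta model: *The $\vartheta_x$ are i.i.d. $Beta(\alpha,\beta)$, and the hyper-prior density is $(\alpha+\beta)^{-2-b/2}$.*
2. Logit-normal model: *The log-odds are i.i.d. $N(\mu,\sigma^2)$. The hyper-prior density is at most $C\sigma^{b-1}$. For some $\sigma_0>0$, it is at least a positive multiple of $\sigma^{b-1}$ on each bounded set with $\sigma\le\sigma_0$.*

Caria et al. (2024) use the Beta model with $b=1$. The uniform and half-Cauchy hyper-priors for $\sigma$ recommended by Gelman (2006) also give $b=1$.

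### 2.2. Treatment Assignment Algorithms

In each period, an independent coin selects one of two branches.

- **With probability $\gamma$:** use a *fallback rule*, which may be any randomized function of the history and of $X_t$.
- **With probability $1-\gamma$:** take a *Thompson step*. Draw $(\vartheta_t^{dx})$ from the posterior and assign $\arg\max_d\vartheta_t^{dX_t}$.

The Tempered Thompson Algorithm is the case in which the fallback rule is uniform randomization.

An improper prior requires a start-up phase. Fix any $t_0\ge0$. The Thompson step is replaced by a uniform draw as long as $t\le t_0$ or some cell still lacks a success or a failure. Afterwards the posterior is proper and has full support.

## 3. Large Sample Properties without Tempering

### 3.1. When Learning Stops

**THEOREM 1 (Large sample properties of hierarchical Thompson sampling).** *Under Assumptions 1 and 2, with $\gamma=0$, the following statements hold.*

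1. Learning: *Suppose that, for each treatment, any success rate shared by more than $3+b$ strata is shared by all strata. Then the share of participants who receive a best treatment for their stratum converges to one almost surely.*

2. Lock-out: *Let $H$ be a proper subset of the strata with more than $3+b$ members. Suppose that for some $u$,*

   $$\theta^{1x}=u>\max_{d\ne1}\theta^{dx}\quad(x\in H),\qquad \max_{d\ne1}\theta^{dx}>u\quad(x\notin H).$$

   *Then, whatever the rates $\theta^{1x}$ outside $H$, the following event has positive probability: treatment 1 is assigned outside $H$ only finitely often, and the posterior for each of those rates converges to a point mass at $u$. If treatment 1 is uniquely best in some stratum outside $H$, then $\liminf_T R_T(\theta)/T>0$.*

3. Small strata: *If $S>4+b$, there is a fixed $\theta$ with the following property. As $p^S\to0$, with the other shares bounded away from zero, the probability that stratum $S$ receives its best treatment only finitely often tends to one.*

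*In particular, $R_T(\theta)/T\to0$ for every $\theta$ if and only if $S\le4+b$. For $b=1$, this means $S\le5$.*

### 3.2. Discussion of Theorem 1

Equal rates arise whenever strata are built from covariates that turn out not to matter. Take 16 strata formed from four binary covariates, and suppose that only nationality matters. For one nationality, let employment be 3% under control and 4% under a cash grant. For the other, let it be 7% under control and 20% under cash. By part 2, the algorithm may stop offering cash to the second group and become certain that cash would yield 4% there too.

Approximate equality is enough for a long lock-out. Let $\theta$ have linear regret as in part 2, and let $\theta'$ be within a small distance $h$ of it. The likelihood ratio for the first $T$ periods has second moment at most $(1+Ch^2)^T$. By the Cauchy–Schwarz inequality, lock-out through period $T$ keeps a probability bounded away from zero under $\theta'$ for all $T\le h^{-2}$.

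None of this contradicts Theorem 1 of Caria et al. (2024), which assumes $\gamma>0$. Together, the two theorems show that long-run average regret can be discontinuous in $\gamma$. It tends to zero as $\gamma\downarrow0$, yet is positive at $\gamma=0$.

## 4. Assessment of Worst-Case Performance

Fix $\underline\theta\in(0,1/4]$, and let $\bar R_T$ be the supremum of $R_T(\theta)$ over $[\underline\theta,1-\underline\theta]^{kS}$. Define

$$\varphi(T,\gamma)=\min\Big\{T,\sqrt{T\log(e/\gamma)/\gamma}\Big\},\qquad\varphi(T,0)=T.$$

Constants in this section may depend on $k$, $S$, the shares $p^x$, the prior, $t_0$ and $\underline\theta$. They do not depend on $T$ or $\gamma$.

### 4.1. Uniform Tempering

**THEOREM 2 (Worst-case regret of the Tempered Thompson Algorithm).** *Let Assumptions 1 and 2 hold with $S>4+b$, and let the fallback rule be uniform randomization. There are $c,C>0$ such that, for all $T\ge1$ and $\gamma\in[0,1]$,*

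$$c\,\big(\gamma T+\varphi(T,\gamma)\big)\le\bar R_T\le C\,\big(\gamma T+\varphi(T,\gamma)\big).$$

*Hence $\inf_\gamma\bar R_T$ is of exact order $T^{2/3}(\log T)^{1/3}$, attained by $\gamma$ of order $(\log T/T)^{1/3}$.*

### 4.2. Other Forms of Tempering

Call a fallback rule a *stratified bandit rule* if it runs separately in each stratum, uses only its own participants' outcomes, and after $n$ such participants in a stratum:

- has expected regret at most $C\sqrt n$, for every $\theta$; and
- has assigned each treatment at least $\sqrt{n/k}-1$ times.

Such rules exist. Give treatment $d$ to the rule's participants numbered $ki^2+d$, for $i=0,1,\dots$. Assign the rest by Thompson sampling with independent Gaussian priors, whose regret for outcomes in $[0,1]$ is $O(\sqrt{kn\log k})$ (Agrawal and Goyal 2017).

**THEOREM 3 (The best possible tempering).** *Let Assumptions 1 and 2 hold. The following statements hold for all $T\ge1$ and $\gamma\in[0,1]$.*

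1. Lower bound: *If $S>4+b$, then $\bar R_T\ge c\,\varphi(T,\gamma)$ for every fallback rule.*
2. Attainment: *With a stratified bandit rule, $\bar R_T\le C\varphi(T,\gamma)$.*
3. Adding a floor: *If, in part 2, each Thompson step is independently replaced by uniform randomization with probability $\gamma'$, then $\bar R_T\le\gamma'T+C\varphi(T,\gamma)$.*

### 4.3. Discussion of Theorems 2 and 3

The term $\gamma T$ is the familiar cost of randomization. The term $\varphi$ is the cost of pooling. Tempering supplies about $\gamma T$ observations on a neglected cell, and these must overturn posterior odds that are a power of $1/\gamma$. Effects up to order $\sqrt{\log(1/\gamma)/(\gamma T)}$ can therefore go unnoticed.

Two comparisons are useful. First, consider the Explore-First design, which randomizes $n$ participants and then uses each stratum's empirical winner. Its regret is at most $n+CT/\sqrt n$, which is $O(T^{2/3})$ for $n=T^{2/3}$. In large samples, its worst case is thus better than that of the Tempered Thompson Algorithm for every $\gamma$.

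Second, any design that gives each treatment probability at least $\gamma/k$ has worst-case regret at least $c(\gamma T+\sqrt T)$. The Tempered Thompson Algorithm attains this order only when $\gamma$ is at least of order $(\log T/T)^{1/3}$. Part 3 of Theorem 3 attains it for arbitrarily small floors, by giving half of the participants to the stratified rule. The prior does not need to change.

## 5. Conclusion

With a standard hierarchical prior and six or more strata, tempering protects participants as well as precision. The protection comes from assignments that do not depend on the pooled model. These need not be uniform, and a stratified bandit rule supplies them at the optimal worst-case order.

The results have limits. The constants are not explicit, so the theorems do not imply that participants in Jordan, where $\gamma=0.2$, were harmed by pooling. I have not treated delayed outcomes or a growing number of strata. For $S\le4+b$, the upper bound of Theorem 2 still holds, but I do not claim that it is sharp.

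## Appendix: Proofs

Positive constants $c,C$ may change from line to line. They never depend on $t$, $T$, $\gamma$, or the cell counts.

### A.1. Preliminaries

Let $\mathrm{kl}$ denote Bernoulli relative entropy, so that

$$2(\mu-v)^2\le \mathrm{kl}(\mu,v)\le\frac{(\mu-v)^2}{v(1-v)}.$$

The remainder in Stirling's formula for $\log\Gamma(z)$ is positive, decreasing, and at most $1/(12z)$. Hence the $Beta(\alpha,\beta)$ density, with $\nu=\alpha+\beta$ and $\mu=\alpha/\nu$, equals

$$\frac{1}{v(1-v)}\sqrt{\frac{\nu\mu(1-\mu)}{2\pi}}\;e^{-\nu\,\mathrm{kl}(\mu,v)-\xi},\qquad0\le\xi\le\frac1{12\alpha}+\frac1{12\beta}.\tag{1}$$

The function $\rho$ is 1-Lipschitz and satisfies $|\vartheta_x-\vartheta_{x'}|\le2\rho$. Also, $\rho^{-q}$ is integrable because $q<S-1$.

**The posterior.** Fix one treatment, with $m_x$ observations and sample mean $\bar y_x$ in stratum $x$. Call the data *$\eta$-regular at time $t$* if $1\le m_x\le t$ and $\bar y_x\in[\eta,1-\eta]$ for all $x$. For the rest of this subsection and in Section A.3, the data are $\eta$-regular and constants may depend on $\eta$.

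Let $f_x$ be the $Beta(m_x\bar y_x,\,m_x(1-\bar y_x))$ density, and let $B$ be the product of these distributions. Put $W(A)=\int_Aw\,dB$. The posterior is $\Pi(A)=W(A)/W((0,1)^S)$. For all $v\in(0,1)$,

$$c\sqrt{m_x}\exp\Big(-\frac{m_x(v-\bar y_x)^2}{v(1-v)}\Big)\le f_x(v)\le C\sqrt{m_x}\,e^{-m_x(v-\bar y_x)^2}.\tag{2}$$

The lower bound follows from (1). For the upper bound, note that $e^{-\mathrm{kl}(\bar y_x,v)}\le2(v(1-v))^\eta$. If $m_x\ge2/\eta$, half of the exponent in (1) therefore absorbs the factor $1/(v(1-v))$. Smaller $m_x$ give finitely many bounded densities.

On $[\eta/2,1-\eta/2]^S$ we have $w\ge c$. By (2), each $f_x$ gives mass at least $c$ to $[\eta/2,1-\eta/2]$. Hence

$$W(\vartheta_x\in I)\ge c\int_If_x\quad\text{for }I\subset[\eta/2,1-\eta/2],\qquad\text{and}\qquad\Pi\le CW.\tag{3}$$

For a set $H$ of $j$ strata, let $\Lambda_H$ be the product measure with density $f_x$ for $x\in H$ and uniform density otherwise. Put $a_j=(j-1-b)/2$.

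**LEMMA 1.** *The following bounds hold, and they also hold conditionally on any one coordinate in $H$.*

1. *If $a_j\le1$, then $\int\rho^{-q}d\Lambda_H\le Ct$.*
2. *If $a_j>0$, then $\int\rho^{-q}d\Lambda_H\le Ct^{a_j}$ and $\int_{\rho>\delta}\rho^{-q}d\Lambda_H\le C\delta^{-2a_j}$ for all $\delta>0$.*
3. *If $j\le1$ and $1<\ell<(S-1)/q$, then $\int\rho^{-q\ell}d\Lambda_H\le C$.*

*Proof.* For $j=0$, use integrability. Otherwise fix a coordinate in $H$. If $\rho\le r$, every other coordinate is within $2r$ of it. Since $f_x\le C\sqrt t$,

$$\Lambda_H(\rho\le r)\le Cr^{S-j}\min(1,r\sqrt t)^{j-1}.$$

The shell $\{r/2<\rho\le r\}$ thus contributes at most $Cr^{-2a_j}\min(1,r\sqrt t)^{j-1}$ to $\int\rho^{-q}d\Lambda_H$. For $r\le t^{-1/2}$ this equals $Cr^bt^{(j-1)/2}$. Summing over dyadic $r$ gives parts 1 and 2. Part 3 follows in the same way from $\Lambda_H(\rho\le r)\le Cr^{S-1}$. ∎

**The odds inequality.** Consider a Thompson step in stratum $x$, a treatment $d$, and a threshold $y$. Treatment $d$ is assigned if its draw exceeds $y$ and no other draw does. Draws are independent across treatments, so given the history,

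$$P(\text{all draws in }x\text{ are}\le y)\le\frac{W(\vartheta^{dx}\le y)}{W(\vartheta^{dx}>y)}\,P(d\text{ is assigned}).\tag{4}$$

**The environment.** Generate in advance the arrivals $X_t$, the coins, uniform treatments $U_t$ for use in the start-up phase, and an i.i.d. list of outcomes for each cell. The $m$th assignment to a cell reveals the $m$th entry of its list. Call these variables the *environment*. Given the environment and the past, each new draw $\vartheta_t$ still has the posterior distribution. Write $m_t^{dx}$ for the number of observations in a cell before period $t$.

### A.2. Proof of Proposition 1

*Beta model.* Since $d\alpha\,d\beta=\nu\,d\mu\,d\nu$, equation (1) gives

$$w\le C\iint\nu^{-1-b/2+S/2}e^{-2\nu(\rho^2+S(\mu-\bar\vartheta)^2)}d\mu\,d\nu\le C\int_0^\infty\nu^{q/2-1}e^{-2\nu\rho^2}d\nu=C\rho^{-q}.$$

For $\vartheta$ in a compact set, restrict the defining integral to $\rho^{-2}\le\nu\le2\rho^{-2}$ and $|\mu-\bar\vartheta|\le c\rho$. There $\mu$ stays in a compact subset of $(0,1)$, and the exponents in (1) are bounded. Hence $w\ge c\rho^{2+b-S}\rho^{-2}\rho=c\rho^{-q}$.

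*Logit-normal model.* Let $r$ be $\rho$ evaluated at the vector of log-odds. Then $r\ge\rho(\vartheta)$ everywhere, and $r\le C\rho(\vartheta)$ on compact sets. Integrating out $\mu$ gives

$$w\le C\int_0^\infty\sigma^{b-S}e^{-r^2/(2\sigma^2)}d\sigma=Cr^{-q}.$$

For the lower bound, restrict to $\sigma\in[cr,2cr]$ and to $\mu$ within $r$ of the mean log-odds. This gives $w\ge cr^{b-1-S}r^2=cr^{-q}$. ∎

### A.3. Three Posterior Bounds

**LEMMA 2 (A cell's own data).** *For every $x$ and $y>0$,*

$$\Pi(|\vartheta_x-\bar y_x|>y)\le C(t/m_x)^q\,e^{-cm_xy^2}.$$

*Proof.* Let $A$ be the event. We may assume $y\le1$. Put $K=[\eta/4,1-\eta/4]^S$.

First consider $A\setminus K$. Where $\rho>\eta/8$, we have $w\le C$, so this part has $W$-mass at most $CB(A)\le Ce^{-cm_xy^2}$. Where $\rho\le\eta/8$, every coordinate lies outside $[\eta/2,1-\eta/2]$. There each $f_{x'}$ is at most $Ce^{-cm_{x'}}$, and $w$ is integrable, so the mass is at most $Ce^{-cm_x}$. By (3), the same bounds hold for $\Pi$.

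Now consider $A\cap K$. Put $r=\eta/(8\sqrt t)$, $K'=[\eta/8,1-\eta/8]^S$, $f=\prod_{x'}f_{x'}$, and $\tilde w=(\rho+r)^{-q}$. On $K'$, the Hessian of $\log f$ is at least $-Ct$ times the identity. By Jensen's inequality, the value of $f$ at any point of $K$ is therefore at most $C$ times its average over the ball of radius $r$ around that point.

The average of $\rho^{-q}$ over a ball of radius $r$ is at most $C$ times the value of $\tilde w$ at the center. This is immediate if $\rho\ge2r$ at the center, and otherwise follows by integrating over a cylinder of radius $3r$. Fubini's theorem and Assumption 2 now give

$$\Pi(A\cap K)\le C\,\frac{\int_{K'}\mathbf 1(|\vartheta_x-\bar y_x|>y-r)\,\tilde w f}{\int_{K'}\tilde wf}.$$

Fix all coordinates except $v=\vartheta_x$. Since $\rho$ is 1-Lipschitz, $\tilde w(v)/\tilde w(\bar y_x)$ lies between $(1+|v-\bar y_x|/r)^{-q}$ and $(1+|v-\bar y_x|/r)^{q}$. By (2) and $m_xr^2\le1$, the integral over $v$ in the numerator is at most $C\tilde w(\bar y_x)(t/m_x)^{q/2}e^{-cm_xy^2}$. That in the denominator is at least $c\,\tilde w(\bar y_x)(t/m_x)^{-q/2}$. Integrating over the other coordinates proves the claim. ∎

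**LEMMA 3 (Few equal rates).** *Suppose that distinct true rates $\theta_x$ of the treatment differ by more than $5\zeta$, and that $|\bar y_x-\theta_x|\le\zeta/2$ whenever $m_x\ge m_0$. Constants may depend on $\zeta$ and $m_0$.*

1. *If each rate other than $\theta_x$ is shared by at most $3+b$ strata, then $W(|\vartheta_x-\theta_x|>5\zeta)\le Cte^{-cm_x}$.*
2. *If all rates are distinct, then $W(A)\le CB(A)^c$ for every event $A$.*

*Proof.* Call coordinate $x'$ *off* if $|\vartheta_{x'}-\theta_{x'}|>\zeta$. At such a coordinate, $f_{x'}\le Ce^{-cm_{x'}}$ by (2). Where $\rho>\zeta$, we have $w\le C$. Where $\rho\le\zeta$, let $H$ be the set of coordinates that are not off. Their true rates are within $4\zeta$ of each other, and hence equal.

In part 1, coordinate $x$ is off. If $H$ is nonempty, its common rate is within $3\zeta$ of $\vartheta_x$ and so differs from $\theta_x$. Thus $|H|\le3+b$, which means $a_{|H|}\le1$. The mass in question is at most

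$$Ce^{-cm_x}\Big(1+\sum_{|H|\le3+b}\int\rho^{-q}d\Lambda_H\Big),$$

and Lemma 1(1) applies.

In part 2, $|H|\le1$. The same decomposition and Lemma 1(3) give $\int w^\ell dB\le C$ for some $\ell>1$. Apply Hölder's inequality. ∎

**LEMMA 4 (Many equal rates).** *Let $H$ contain $j<S$ strata, with $a_j>0$ and $m_x\ge c_0t$ for $x\in H$. Let $u\in[\eta,1-\eta]$, and let $z$ be the maximum of $m_x(\bar y_x-u)^2$ over all strata. Then for $x\notin H$ and $\delta>0$,*

$$\Pi(|\vartheta_x-u|>\delta)\le Ce^{C_0z}(t\delta^2)^{-a_j}.$$

*Here $C$ may depend on $c_0$, and $C_0$ depends only on $\eta$ and $S$.*

*Proof.* Put $L=\prod_{x'\notin H}\sqrt{m_{x'}}$. Consider the cube on which every coordinate is within $\eta/(2\sqrt t)$ of $u$. There $w\ge ct^{q/2}$, and $f_{x'}\ge c\sqrt{m_{x'}}e^{-Cz}$ by (2). Hence

$$W((0,1)^S)\ge ce^{-Cz}L\,t^{(q-S+j)/2}=ce^{-Cz}L\,t^{a_j}.$$

Let $A=\{|\vartheta_x-u|>\delta\}$. By (2), $W(A)\le CL\int_A\rho^{-q}d\Lambda_H$. Fix $h\in H$ and split $A$ into two parts.

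If $|\vartheta_h-u|\le\delta/2$, then $\rho>\delta/4$. By Lemma 1(2), this part contributes at most $C\delta^{-2a_j}$ to the integral.

The event $|\vartheta_h-u|>\delta/2$ has $\Lambda_H$-probability at most $Ce^{z-ct\delta^2}$, by (2). Applying Lemma 1(2) conditionally on $\vartheta_h$, it contributes at most $Ce^zt^{a_j}e^{-ct\delta^2}\le Ce^z\delta^{-2a_j}$.

Dividing by the total mass completes the proof. ∎

### A.4. Proof of Theorem 1, Parts 1 and 2

For almost every environment, the start-up phase has finite length $\tau$, the arrival frequencies converge, and each outcome list obeys the law of the iterated logarithm. Fix such an environment, and allow constants to depend on it. For some $\eta$, all true rates lie in $[\eta,1-\eta]$ and all data after the start-up phase are $\eta$-regular.

**Part 1.** Fix a stratum $x$ with a suboptimal treatment, and let $d^*$ be a best treatment there. Choose $\zeta$ small enough for Lemma 3, and such that $15\zeta$ is less than every positive gap to $\theta^{d^*x}$. Put $y=\theta^{d^*x}-10\zeta$. When a suboptimal treatment $d$ is assigned, either its draw exceeds $y$ or all draws are at most $y$.

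The first kind of assignment occurs at most $\sqrt T+1$ times up to $T$ in periods with $m_t^{dx}\le\sqrt t$. In other periods its probability is at most $Cte^{-c\sqrt t}$, by Lemma 3(1) and (3). This is summable, so these assignments number $o(T)$ almost surely.

Let $I_t$ indicate a Thompson step in $x$ at which all draws are at most $y$. By (2), (3), and convergence of the sample mean, $W(\vartheta^{d^*x}>y)\ge c$. Lemma 3(1) and (4) then give

$$E\sum_t\frac{I_t}{t}\le C\,E\sum_t\mathbf 1(D_t=d^*,X_t=x)\,e^{-cm_t^{d^*x}}\le C\sum_me^{-cm}<\infty.$$

By Kronecker's lemma, $\sum_{t\le T}I_t=o(T)$ almost surely. ∎

**Part 2.** In a stratum of $H$, call treatment 1 *favored*. In any other stratum $x$, call a treatment $d\ne1$ favored if $\theta^{dx}>u$. Choose $\delta>0$ such that unfavored rates in $H$ are below $u-3\delta$ and favored rates outside $H$ are above $u+3\delta$.

Take a large $t_1$. Because the posterior has full support, with positive probability every participant after the start-up phase and before $t_1$ receives a favored treatment. Condition on this event. Call a period $t\ge t_1$ *bad* if either of the following occurs:

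- (a) some cell with more than $\sqrt t$ observations has a draw farther than $\delta$ from its true rate;
- (b) $\vartheta_t^{1x}>u+\delta$ for some $x\notin H$.

The following claims hold at the start of every period from $t_1$ up to and including the first bad one:

- Treatment 1 has not been assigned outside $H$ since the start-up phase.
- Each unfavored cell has at most $\tau+\sqrt t+1$ observations.
- Each stratum $x$ has a favored cell with at least $p^xt/(2k)>\sqrt t$ observations.

For large $t_1$, the third claim follows from the second. The first two follow by induction. In a period that is not bad, the draw of the well-observed favored cell beats that of every unfavored cell in its stratum with more than $\sqrt t$ observations. Outside $H$, it also beats that of treatment 1.

It remains to bound the probability that $t$ is the first bad period. By Lemma 2, event (a) has probability at most $Ct^qe^{-c\sqrt t}$. For (b), apply Lemma 4 to treatment 1. Its data outside $H$ are frozen, and the law of the iterated logarithm applies inside $H$, so $z=O(\log\log t)$. Thus (b) has probability at most $t^{-a_{|H|}+o(1)}$, and $a_{|H|}>1$.

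Neither bound depends on $t_1$. For large $t_1$ their sum over $t\ge t_1$ is below $1/2$. So with positive probability no period is bad. On that event, treatment 1 is never again assigned outside $H$, and Lemma 4 with arbitrary $\delta$ gives the posterior convergence. Integrating over environments preserves positivity. The regret claim follows from Fatou's lemma. ∎

### A.5. Proof of the Lower Bounds in Theorems 2 and 3

Let $S>4+b$, so that $a:=a_{S-1}>1$. Put $a'=(1+a)/2$. Let the fallback rule be arbitrary, and assume for now that $\gamma\le1/2$.

Put $\zeta=1/(200S)$. For $0<\Delta\le\zeta$, define

$$\theta^{1x}=\tfrac12\quad(x<S),\qquad\theta^{1S}=\tfrac12+2\Delta,\qquad\theta^{2S}=\tfrac12+\Delta.\tag{5}$$

All remaining cells are called *low* and have $\theta^{dx}=1/4+x/(20S)$. Let $M=\lceil A/\Delta^2\rceil$, where the constant $A$ is chosen last. No constant below depends on $\Delta$, and none depends on $A$ unless shown.

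**Step 1: An environment that hides the difference.** Let $P'$ be the law of the environment when the first $M$ outcomes in cell $(1,S)$ are changed to $Ber(1/2)$. For any cell, let $s_m$ be the sum of its first $m$ outcomes, and let $e_m$ be the mean of $s_m$ under $P'$. In cell $(1,S)$, $e_m=m/2+2\Delta(m-M)_+$.

Let $G$ be the event that the following four conditions hold.

- (G1) In every cell, $|s_m-e_m|\le\zeta m/2$ for all $m\ge m_0$.
- (G2) In every cell, $(s_m-e_m)^2\le m\,(z_0+\varepsilon|\log(m\Delta^2)|)$ for all $m\ge1$.
- (G3) For all $t$, at most $2\gamma t+3$ periods before $t$ use the fallback rule.
- (G4) For all $t\ge t_*$ and each cell $(d,x)$, at least $p^xt/(4k)$ non-fallback periods before $t$ have $(U,X)=(d,x)$.

Each condition can be made to fail with $P'$-probability at most $1/8$. For (G1) and (G4), take $m_0\ge5$ and $t_*$ large and use Hoeffding's inequality. For (G3), a $Ber(\gamma)$ coin $\chi$ satisfies $Ee^{\chi-2\gamma}\le1$, so the maximal inequality for supermartingales gives the bound $e^{-3}$.

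For (G2), apply Hoeffding's maximal inequality on each block $2^i\le m\Delta^2<2^{i+1}$, $i\in\mathbb Z$. The failure probability per cell is at most

$$\sum_{i\in\mathbb Z}2\exp\big(-z_0-\varepsilon(|i|-1)\log2\big).$$

For any $\varepsilon>0$, this is small once $z_0$ is large. We choose $\varepsilon$ below, depending on $m_0$ but not on $z_0$.

Thus $P'(G)\ge1/2$. Moreover, $E[(dP'/dP)^2]=(1-16\Delta^2)^{-M}\le e^{32(A+1)}$. By the Cauchy–Schwarz inequality,

$$P(G)\ge\tfrac14e^{-32(A+1)}.\tag{6}$$

Fix an environment in $G$. By (G1) and (G4), the start-up phase ends by a constant time. Afterwards all data are $\eta$-regular with $\eta=1/m_0$.

**Step 2: Treatment 1 is used heavily in the strata $x<S$.** Let $t_1$ be a large constant beyond the end of the start-up phase. Condition on the event that all Thompson steps before $t_1$ in strata $x<S$ assign treatment 1. Its probability is at least a positive constant, since there are finitely many data sets of size less than $t_1$ and each posterior has full support.

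Call $t\ge t_1$ *bad* if some cell with more than $\sqrt t$ observations has a draw farther than $1/20$ from its sample mean. By Lemma 2, the probability that any period is bad is at most $\sum_{t\ge t_1}Ct^qe^{-c\sqrt t}\le1/4$.

In a period that is not bad, a low cell with more than $\sqrt t$ observations draws below $0.4$. A cell $(1,x)$ with that many observations draws above $0.4$. By (G4) and induction, if no period before $t\ge t_1$ is bad, then

$$m_t^{1x}\ge\frac{p^xt}{4k}-k(\sqrt t+1)\ge\frac{p^xt}{8k}>\sqrt t\qquad(x<S).\tag{7}$$

**Step 3: Treatment 1 is rarely used in stratum $S$.** Let $V_t$ count the non-fallback assignments to cell $(1,S)$ before $t$. Call $t\in[t_1,T]$ *active* if $V_t<M$ and no earlier period is bad. Put $y=1/2+\Delta/2$. A Thompson assignment to $(1,S)$ is of *type I* if $\vartheta_t^{1S}>y$. Otherwise it is of *type II*, and all draws in stratum $S$ are at most $y$.

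*Type I.* At most $\Delta^{-2}+1$ such assignments occur while $m_t^{1S}<\Delta^{-2}$. Consider any other active period, and put $s=t\Delta^2\ge1$. By (7), all counts of treatment 1 lie between $c\Delta^{-2}$ and $t$. By (G3), $(m_t^{1S}-M)_+\le2\gamma t+3$. Hence (G2) bounds the quantity $z$ of Lemma 4, with $u=1/2$, by

$$z\le C+2\varepsilon\log s+8\Delta^2(m_t^{1S}-M)_+\le C+2\varepsilon\log s+16\gamma s.$$

Take $\varepsilon$ small enough that $a-2C_0\varepsilon\ge a'$. By Lemma 4, a type I assignment then has probability at most $Cs^{-a'}e^{16C_0\gamma s}$.

If $\gamma>0$, impose

$$\gamma T\Delta^2\le\kappa\log(1/\gamma),\qquad\kappa=\frac{a'-1}{16C_0}.\tag{8}$$

Periods with $\gamma s\le1$ contribute at most $C\Delta^{-2}$ in total. In the remaining periods, $e^{16C_0\gamma s}\le\gamma^{1-a'}$ by (8), while the terms $s^{-a'}$ sum to at most $C\Delta^{-2}\gamma^{a'-1}$. So the expected number of type I assignments in active periods is at most $C\Delta^{-2}$.

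*Type II.* Apply (4) to treatment 2. Suppose that cell $(2,S)$ has $m$ observations with mean $\bar y$. Put $v=m\Delta^2$ and $Z=z_0+\varepsilon|\log v|$. By (G2), $m(\bar y-y-\Delta/2)^2\le Z$.

Apply (2) and (3) on the interval of length $\eta/(2\sqrt m)$ starting at $\max(y,\bar y)$. This gives $W(\vartheta^{2S}>y)\ge ce^{-CZ}$. The rates of treatment 2 are distinct, so Lemma 3(2) and (2) give

$$W(\vartheta^{2S}\le y)\le Ce^{-cm(\bar y-y)_+^2}\le Ce^{CZ-cv}.$$

The constants multiplying $Z$ do not depend on $z_0$ or $\varepsilon$. For small $\varepsilon$, the odds in (4) are therefore at most $C\max(v,1/v)^{1/2}e^{-cv}$. Each value of $m$ accounts for at most one assignment to $(2,S)$. The expected number of type II assignments is thus at most the sum of these bounds over $m$, which is at most $C\Delta^{-2}$.

**Step 4: Conclusion.** The assignments to $(1,S)$ before $t_1$, together with the Thompson assignments to it in active periods, have expected number at most $C_1\Delta^{-2}$. Here $C_1$ does not depend on $A$. Set $A=4C_1$.

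By Markov's inequality, this number reaches $M$ with probability at most $1/4$. If it does not, and no period is bad, then $V_{T+1}<M$. Together with (6) and the conditioning in Step 2, this shows that $G\cap\{V_{T+1}<M\}$ has probability at least $c$.

On that event, for $T\ge t_*$, condition (G4) implies that at least $p^ST/4-M$ participants in stratum $S$ each lose at least $\Delta$. Hence $R_T(\theta)\ge c\Delta T$, provided that (8) holds and $T\Delta^2\ge8(A+1)/p^S$. Choose

$$\Delta^2=\min\Big\{\zeta^2,\frac{\kappa\log(1/\gamma)}{\gamma T}\Big\},$$

with $\Delta=\zeta$ if $\gamma=0$. Both conditions hold when $\gamma\le\gamma_0$ and $T\ge T_0$, for suitable constants. In that range, $\bar R_T\ge c\varphi(T,\gamma)$.

Outside that range, $\varphi(T,\gamma)\le C\sqrt T$, and every design has $\bar R_T\ge c\sqrt T$. To see the latter, start from rates of $1/2$ everywhere, and raise either treatment 1 or treatment 2 by $c/\sqrt T$ in all strata. For small $c$, Pinsker's inequality puts the two resulting laws within total variation $1/2$. So under one of them, the expected number of suboptimal assignments is at least $T/4$.

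This proves Theorem 3(1). With uniform fallback, the parameter (5) also gives $\bar R_T\ge c\gamma T$, which completes the lower bound in Theorem 2. ∎

### A.6. Proof of Theorem 1, Part 3

Use the parameter (5) with $\Delta=\zeta$, and fix $\omega>0$. Work under the true law, with $e_m=m\theta^{dx}$ in every cell.

Choose $m_0$, $\varepsilon$, $z_0$, $t_*$ and $n_0$, independently of $p^S$, so that with probability at least $1-\omega$ the following hold:

- Conditions (G1) and (G2) hold, and (G4) holds for $x<S$.
- Assigning $U_t$ to the first $n_0$ participants of stratum $S$ yields a success and a failure in each of its cells.

For any fixed $t_1$, if $p^S$ is small enough, then with probability at least $1-\omega$ nobody from stratum $S$ arrives by $t_1$. Fix an environment with all these properties. For large $t_1$, the start-up phase lasts beyond $t_1$ and includes at most $n_0$ participants from stratum $S$.

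Step 2 of Section A.5 now applies without any conditioning. For large $t_1$, with probability at least $1-\omega$ no period is bad, and then (7) holds throughout. By Step 3, the expected total number of type II assignments is at most a constant $C_2$ that does not depend on $t_1$. With probability at least $1-\omega$, that number is at most $C_2/\omega$.

Put $M'=n_0+C_2/\omega$. While $m_t^{1S}\le M'$ and no earlier period is bad, Lemma 4 applies with $z\le M'+C+\varepsilon\log t$. A type I assignment then has probability at most $C(M')t^{-a'}$. Take $t_1$ large enough that these bounds sum to at most $\omega$.

With probability at least $1-5\omega$, cell $(1,S)$ thus never has more than $M'$ observations. Since $\omega$ was arbitrary, the claim follows. ∎

### A.7. Proof of the Upper Bounds in Theorems 2 and 3

Since $\bar R_T\le T$, assume $\gamma>0$. Fallback participants contribute at most $\gamma T$ under uniform randomization and at most $C\sqrt T$ under a stratified bandit rule. The additional randomization in Theorem 3(3) contributes at most $\gamma'T$ and does not affect the argument below. It remains to bound the regret of the other participants by $C\sqrt{T\log(e/\gamma)/\gamma}$.

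Periods with $t\le t_0$, or with $\gamma t$ below a large constant, contribute at most $t_0+\min(T,C/\gamma)\le C\sqrt{T/\gamma}$. For any other period, let $E_t$ be the event that:

- each stratum $x$ has had at least $\gamma p^xt/2$ fallback participants and, under uniform fallback, each of its cells has had at least $\gamma p^xt/(2k)$; and
- all cell means lie in $[\underline\theta/2,1-\underline\theta/2]$.

Under the first condition, every cell has at least $c\sqrt{\gamma t}$ observations. Chernoff bounds and a union bound over cell sizes give

$$P(E_t^c)\le Ce^{-c\sqrt{\gamma t}}\le C/\sqrt{\gamma t}.$$

These probabilities sum to at most $C\sqrt{T/\gamma}$. On $E_t$, the start-up phase is over and Lemma 2 applies.

In each stratum $x$, choose a reference treatment $g$. Under uniform fallback, take a best treatment. Under a stratified bandit rule, take the treatment that the rule has used most often in $x$. On $E_t$, cell $(g,x)$ has at least $c\gamma t$ observations. A Thompson step that assigns $d$ has $\vartheta_t^{dx}\ge\vartheta_t^{gx}$, so its regret is at most

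$$\Big(\max_{d'}\theta^{d'x}-\theta^{gx}\Big)+|\vartheta_t^{gx}-\theta^{gx}|+|\vartheta_t^{dx}-\theta^{dx}|.\tag{9}$$

We bound the expectation of each term on $E_t$.

*First term.* It is zero under uniform fallback. Otherwise, condition on the arrivals and coins, and suppose that the rule has had $n$ participants in $x$. It has used $g$ at least $n/k$ times, and its expected regret is at most $C\sqrt n$. So the expected gap of $g$ is at most $C/\sqrt n\le C/\sqrt{\gamma t}$.

*Second term.* Integrating Lemma 2 shows that, in a cell with $m$ observations, the expected distance between the draw and the sample mean is at most $C\sqrt{\log(et/m)/m}$. By Doob's inequality for reverse martingales, $E\sup_{m\ge c\gamma t}|s_m/m-\theta^{d'x}|\le C/\sqrt{\gamma t}$ in each cell $(d',x)$. The second term thus contributes at most $C\sqrt{\log(e/\gamma)/(\gamma t)}$.

Summed over $t$, the first two terms give at most $C\sqrt{T\log(e/\gamma)/\gamma}$.

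*Third term.* Fix a cell $(d,x)$. Define $y_m>0$ by $cmy_m^2=(q+1/2)\log(eT/m)$, with $c$ as in Lemma 2. If the cell has $m$ observations, then

$$|\vartheta_t^{dx}-\theta^{dx}|\le|s_m/m-\theta^{dx}|+y_m+\big(|\vartheta_t^{dx}-s_m/m|-y_m\big)_+.$$

Each $m$ occurs for at most one assignment to the cell. The first two parts therefore total at most $\sum_{m\le T}(m^{-1/2}+y_m)\le C\sqrt T$ in expectation. By Lemma 2, the last part has posterior expectation at most

$$C(T/m)^qm^{-1/2}e^{-cmy_m^2}\le C/\sqrt T$$

in each period. Summing over periods and cells, the third term of (9) contributes at most $C\sqrt T$.

This proves the upper bounds. Minimizing $\gamma T+\varphi(T,\gamma)$ over $\gamma$ gives the last claim of Theorem 2. ∎
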